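# Reachable States of the Heat Equation in a Half-Space and Outside a Convex Obstacle

Claude

*Autonomous unpublished manuscript*

**Abstract.** The states reachable from zero in a time $T$ are described for the heat equation in $\mathbb R^n\setminus K$, $n\ge2$, controlled on the whole boundary. Let $K$ be a half-space or a smooth compact convex body with positive curvature. It is proved that the control-to-state map is an isomorphism from the $L^2$ Dirichlet controls onto an explicit space of holomorphic functions. This space consists of the elements of a weighted Bergman–Sobolev space on $\{x+iy:|y|<\operatorname{dist}(x,K)\}$ that decay at the Gaussian rate $1/(4T)$. For an arbitrary closed convex $K$, a theorem of the Paley–Wiener–Schwartz type describes the end states of all solutions growing at most polynomially at $K$ and at infinity. Among compact sets with connected complement, this second description holds only for the convex ones. The results are applied to the half-plane and to bounded convex polytopes.

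*Key words:* heat equation, controllability, reachable space, half-space, convex obstacle, Bergman space

## 1. Introduction

Let $K\subset\mathbb R^n$, $n\ge2$, be a closed set, and let $T>0$. We study the equation
$$w_t=\Delta w,\qquad x\in\Omega=\mathbb R^n\setminus K,\ t\in(0,T),\tag{1.1}$$
with a control $u$ in the boundary condition
$$w=u,\qquad x\in\Gamma=\partial\Omega,\ t\in(0,T),\tag{1.2}$$
and with the initial condition
$$w(\cdot,0)=0,\qquad x\in\Omega.\tag{1.3}$$
The problem is to find the set $\mathscr R_T$ of end states $w(\cdot,T)$ generated by $u\in L^2(\Gamma\times(0,T))$. This set determines all pairs of states that a control can join. Indeed, $w^0\in L^2(\Omega)$ can be steered to $w^T$ iff $w^T-e^{T\Delta}w^0\in\mathscr R_T$, where $e^{t\Delta}$ is the Dirichlet semigroup.

For a half-plane, Fardigola and Khalina [8] constructed bounded controls that steer any $L^2$ state arbitrarily close to any other. They had treated a control concentrated at one boundary point in [7]. On the other hand, no nonzero $L^2$ state in a half-space can be steered exactly to zero [17] (see also [6]). As observed in [8], some pairs of states can be joined exactly and others cannot. The question of which pairs can is the starting point of this paper.

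In one dimension, the answer is known. Aikawa, Hayashi, and Saitoh [1] related the half-axis problem to Bergman spaces on the sector $|y|<x$. For an interval, the study begun in [9] was continued in [16, 3, 11]. The reachable space was identified as a sum of two Bergman spaces on sectors in [19, 14], and as the Bergman space on a square in [12].

For $n\ge2$, the published results that we know of are inclusions. Put
$$d(x)=\operatorname{dist}(x,K),\qquad \varrho(x+iy)=d(x)^2-|y|^2,\qquad \mathcal E=\{z\in\mathbb C^n:\varrho(z)>0\}.$$
Strohmaier and Waters [20] proved that the reachable states in a bounded Lipschitz domain extend holomorphically to $\mathcal E$. For a ball, they also proved that functions holomorphic near $\overline{\mathcal E}$ are reachable. Ervedoza and Tendani-Soler [5] extended the result for the ball to equations with lower order terms. They single out the influence of the geometry on the reachable space as an important open problem.

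We determine $\mathscr R_T$ exactly, in every dimension, when $K$ is a half-space or a smooth compact convex body with positive curvature (Theorem 5.1). No symmetry of the body is assumed. For $n=2$, the result says that $f\in\mathscr R_T$ iff $f$ extends holomorphically to $\mathcal E$ and
$$\int_{\mathcal E}\frac{|f(x+iy)|^2\,a(x)}{\sqrt{d(x)^2-|y|^2}}\,dx\,dy<\infty,\qquad \limsup_{d(x)\to\infty}\frac{\log|f(x)|}{d(x)^2}\le-\frac1{4T}.\tag{1.4}$$
Here $a=1$ for a half-plane and $a\asymp(1+d)^{-1/2}$ for a body. The control is unique, and the integral is comparable to $\|u\|_{L^2}^2$. For a half-plane, it equals $\pi\|u\|_{L^2}^2$. For $n\ge3$, the norm also involves derivatives of $f$.

For an arbitrary closed convex $K$, we describe the end states of all solutions of polynomial growth by a pointwise bound on $\mathcal E$. We also show that this description fails for every nonconvex compact $K$ with connected complement (Theorem 4.1). For a bounded convex polytope $\Omega$, we obtain the counterpart of the sum formula of [19, 14] (Corollary 6.2). Other bounded domains are not treated, and the $L^2$ theorem is not claimed for bodies with corners or flat points.

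The proof has two parts. First, we regard $\mathcal E$ as the intersection of a convex tube in $\mathbb C^{n+1}$ with a quadric. We extend the target to the tube by the Ohsawa–Takegoshi theorem [18] and read off a heat source from its Fourier–Laplace transform. Extension from a variety followed by a Fourier transform is the scheme of Ehrenpreis's fundamental principle [4].

Second, a holomorphic solution of (1.1) satisfies
$$2\partial_t|w|^2=(\Delta_x-\Delta_y)|w|^2.\tag{1.5}$$
This relation also underlies the isometry property of the Segal–Bargmann transform (cf. [10]). The boundary of $\mathcal E$ is characteristic for $\Delta_x-\Delta_y$. We test (1.5) against the fundamental solution of the wave equation in $y$, with $d(x)$ playing the role of time, multiplied by the amplitude of geometrical optics. This gives an energy identity whose only boundary term is the squared $L^2$ norm of the control.

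Section 2 fixes the notation, and Section 3 contains the definitions of solutions and their basic properties. Solutions of polynomial growth are studied in Section 4, and $L^2$ controls in Section 5. Section 6 deals with the half-plane and with polytopes.

## 2. Notation

All functions are complex-valued. For $z=x+iy\in\mathbb C^n$, put $z^2=z_1^2+\dots+z_n^2$. Put $G(z,t)=(4\pi t)^{-n/2}e^{-z^2/(4t)}$ for $t>0$ and $G(z,t)=0$ for $t\le0$. For a holomorphic $f$, let $|\nabla^jf|^2=\sum_{l_1,\dots,l_j}|\partial_{l_1}\cdots\partial_{l_j}f|^2$. The Cauchy–Riemann equations give (1.5) and
$$(\Delta_x+\Delta_y)|\nabla^jf|^2=4|\nabla^{j+1}f|^2.\tag{2.1}$$

We always assume that $\emptyset\ne K\ne\mathbb R^n$. For $\varepsilon>0$, put
$$K_\varepsilon=\{d\le\varepsilon\},\quad \Omega_\varepsilon=\{d>\varepsilon\},\quad \Gamma_\varepsilon=\{d=\varepsilon\},$$
$$\mathcal E_\varepsilon=\{|y|<d(x)-\varepsilon\},\quad \varrho_\varepsilon=(d(x)-\varepsilon)^2-|y|^2.$$
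A function holomorphic in $\mathcal E$ or $\mathcal E_\varepsilon$ is determined by its values at the real points, and we identify it with this restriction. Let $\theta_\varepsilon\in C^\infty(\mathbb R^n)$ equal $0$ on $K_{\varepsilon/2}$ and $1$ on $\Omega_\varepsilon$, with derivatives of order $l$ bounded by $C_l\varepsilon^{-l}$. If $K$ is convex, $x^*$ denotes the point of $K$ nearest to $x$.

By $\mathcal P_T$ we denote the set of functions holomorphic in $\mathcal E$ such that, for some $C$ and $N$,
$$|f(z)|\le C(1+|z|)^N\big(1+1/\varrho(z)\big)^Ne^{-\varrho(z)/(4T)},\qquad z\in\mathcal E.\tag{2.2}$$

We call $K$ *regular* if it is a closed half-space, or a compact convex body with $C^\infty$ boundary and positive principal curvatures. In this case, let $\nu$ be the unit normal to $\Gamma$ pointing into $\Omega$, let $S=d\nu\ge0$ be the shape operator, and put $\partial_\nu=\nabla d\cdot\nabla$. The map $(q,s)\mapsto q+s\nu(q)$ is a diffeomorphism of $\Gamma\times[0,\infty)$ onto $\overline\Omega$. Its Jacobian is $J=\det(I+sS_q)$, and $\Delta d=\partial_\nu\log J$. Put $a=J^{-1/2}$. Then
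$$2\partial_\nu a+a\Delta d=0.\tag{2.3}$$
We have $a=1$ for a half-space and $a\asymp(1+d)^{-(n-1)/2}$ for a body.

Put $k=\lfloor(n-1)/2\rfloor$. For a regular $K$, let $\mathcal A$ be the Hilbert space of functions holomorphic in $\mathcal E$ with the finite norm
$$\|f\|^2=\sum_{j=0}^k\int_{\mathcal E}|\nabla^jf|^2\,\varrho^{\,k+j-(n-1)/2}\,d^{-2k}\,a\,dx\,dy.\tag{2.4}$$
Let $\mathcal A_T$ consist of those $f\in\mathcal A$ for which
$$\limsup_{x\in\Omega,\ d(x)\to\infty}d(x)^{-2}\log|f(x)|\le-\frac1{4T}.\tag{2.5}$$
We write $\|f\|_\varepsilon$ for (2.4) with $\mathcal E,\varrho,d$ replaced by $\mathcal E_\varepsilon,\varrho_\varepsilon,d-\varepsilon$ and with the same $a$.

We use the following two known theorems.

**Theorem 2.1** ([18]). *Let $D\subset\mathbb C^n_z\times\mathbb C_\lambda$ be a pseudoconvex domain, and let $\varphi$ be plurisubharmonic in $D$. Each function $f$ holomorphic in $D\cap\{\lambda=0\}$ with $\int|f|^2e^{-\varphi}<\infty$ has a holomorphic extension $F$ to $D$ with $\int_D|F|^2e^{-\varphi}(1+|\lambda|^2)^{-2}<\infty$.*

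**Theorem 2.2** ([6]). *Let $H$ be a half-space, and let $w\in C^\infty(\overline H\times[0,T])$ satisfy $w_t=\Delta w$, $|w|\le Ce^{C|x|^2}$, and $w(\cdot,T)=0$. Then $w=0$.*

## 3. Problem formulation and preliminary results

The first notion of solution requires no regularity of $K$ and imposes no boundary condition.

**Definition 3.1.** A *tempered solution* is a function $w\in C^\infty(\Omega\times(-\infty,T])$ such that $w_t=\Delta w$, $w=0$ for $t\le0$, and, for some $C$ and $N$,
$$|w(x,t)|\le C(1+|x|)^N\big(1+1/d(x)\big)^N.\tag{3.1}$$
For a convex $K$, it is called *localized* if (3.1) holds with the additional factor $e^{-|x^*|}$.

For a compact convex $K$, each tempered solution is localized. By interior estimates, both classes are invariant under differentiation.

If $K$ is convex, each point of $\Omega$ lies in an open half-space at a positive distance from $K$. So Theorem 2.2 shows that a tempered solution is determined by its end state. This remains true if a factor $e^{C|x|}$ is allowed in (3.1).

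**Lemma 3.2.** *Let $K$ be convex and $w$ be a tempered solution. Then $w$ extends to a smooth solution on $\mathcal E\times(-\infty,T]$ which is holomorphic in $z$ and satisfies (2.2) uniformly in $t$. If $w$ is localized, (2.2) holds with the additional factor $e^{-|x^*|}$.*

*Proof.* Let $0<\varepsilon\le1$. The function $h=(\partial_t-\Delta)(\theta_\varepsilon w)$ is supported in $K_\varepsilon$, and $|h(q,t)|\le C\varepsilon^{-N-2}(1+|q|)^N$. By uniqueness for the Cauchy problem,
$$w(z,t)=\int_0^t\int_{K_\varepsilon}G(z-q,s)\,h(q,t-s)\,dq\,ds,\qquad z\in\Omega_\varepsilon.$$
Let $z\in\mathcal E_\varepsilon$, and let $x_\varepsilon$ be the point of the convex set $K_\varepsilon$ nearest to $x$. Then
$$\operatorname{Re}(z-q)^2\ge\varrho_\varepsilon(z)+|q-x_\varepsilon|^2,\qquad q\in K_\varepsilon.$$
Hence the integral is holomorphic in $\mathcal E_\varepsilon$ and is bounded by $C\varepsilon^{-N-2}(1+|x|)^Ne^{-\varrho_\varepsilon/(4T)}$. The extensions obtained for different $\varepsilon$ agree.

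Given $z\in\mathcal E$, choose $\varepsilon=\min(\varrho,1)/(4+4d)$. Then $z\in\mathcal E_\varepsilon$ and $\varrho_\varepsilon\ge\varrho-1/2$, which gives (2.2). The same argument applies to the derivatives of $w$. The last assertion follows from $e^{-|q^*|}\le e^{-|x^*|}e^{|q-x_\varepsilon|}$. ∎

On $\overline{\mathcal E_\varepsilon}$ we have $\varrho\ge\varepsilon d$. Thus a localized solution and all its derivatives decrease exponentially on $\overline{\mathcal E_\varepsilon}$, uniformly in $t$.

**Definition 3.3.** Let $K$ be regular and $u\in L^2(\Gamma\times(0,T))$. The solution $w_u$ to (1.1)–(1.3) is the function in $L^2(\Omega\times(0,T))$ such that
$$\int_0^T\!\!\int_\Omega w_u\,g\,dx\,dt=\int_0^T\!\!\int_\Gamma u\,\partial_\nu\varphi\,dS\,dt\tag{3.2}$$
for all $g\in C_c^\infty(\Omega\times(0,T))$, where $-\varphi_t-\Delta\varphi=g$, $\varphi|_\Gamma=0$, and $\varphi(\cdot,T)=0$. We put $\mathscr R_T=\{w_u(\cdot,T):u\in L^2\}$.

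This is the usual solution by transposition [15]. It exists, is unique, and satisfies $\|w_u\|_{L^2}\le C\|u\|_{L^2}$. For $u\in C_c^\infty$, it is the classical solution, which has Gaussian decay. By density and interior estimates, $w_u$ is a tempered solution, and $u\mapsto w_u(x,T)$ is a bounded functional for each $x\in\Omega$.

For a tempered solution, put
$$I_s=\int_0^T\!\!\int_{\Gamma_s}|w|^2\,dS\,dt.$$

**Lemma 3.4.** *Let $K$ be regular.*

(i) *If $w=w_u$, then $I_s\le C\|u\|_{L^2}^2$ for $0<s\le1$, and $w(q+s\nu(q),t)\to u(q,t)$ in $L^2$ as $s\to0$.*

(ii) *Let $w$ be localized, and let $\varepsilon^{-1}\int_\varepsilon^{2\varepsilon}I_s\,ds\le A^2$ for $0<\varepsilon\le1/2$. Then $w=w_u$ for some $u$ with $\|u\|_{L^2}\le CA$.*

*Proof.* (i) By density, it suffices to prove the estimate for $u\in C_c^\infty$. Put $\beta=\sup\Delta d$ and $\phi(x)=\int_0^{\min(d(x),s)}e^{-\beta\xi}\,d\xi$. Then $\Delta\phi\le0$ in $\{0<d<s\}$. Since $\partial_t|w|^2\le\Delta|w|^2$, Green's formula gives
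$$0\le\int_\Omega\phi\,|w(x,T)|^2dx\le\int_0^T\!\!\int_\Omega\phi\,\Delta|w|^2\,dx\,dt\le\|u\|_{L^2}^2-e^{-\beta s}I_s.$$

(ii) Summing over dyadic $\varepsilon$ and using Lemma 3.2, we get $w\in L^2(\Omega\times(0,T))$. Let $g$ and $\varphi$ be as in (3.2). The function $\varphi$ is smooth up to $\Gamma$ and decreases rapidly with its derivatives. Let $\vartheta$ be a smooth function equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Testing (1.1) against $\vartheta(d/\varepsilon)\varphi$, we get for small $\varepsilon$
$$\iint wg=\iint w\,\big[2\nabla(\vartheta(d/\varepsilon))\cdot\nabla\varphi+\varphi\,\Delta(\vartheta(d/\varepsilon))\big].$$
The bracket is supported in $\{\varepsilon\le d\le2\varepsilon\}$. Up to an error with $L^2$ norm $O(\varepsilon^{1/2})$, it equals $\varepsilon^{-1}\kappa(d/\varepsilon)\,\partial_\nu\varphi(x^*,t)$, where $\kappa(s)=2\vartheta'(s)+s\vartheta''(s)$. Therefore $\iint wg=\lim_{\varepsilon\to0}\iint_\Gamma u_\varepsilon\,\partial_\nu\varphi$, where
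$$u_\varepsilon(q,t)=\int_1^2\kappa(s)\,w(q+\varepsilon s\nu(q),t)\,J(q,\varepsilon s)\,ds.$$
By assumption, $\|u_\varepsilon\|_{L^2}\le CA$. Any weak limit point $u$ satisfies (3.2). ∎

## 4. End states of tempered solutions

In this section we prove the following theorem.

**Theorem 4.1.** (i) *Let $K$ be closed and convex. A function on $\Omega$ is the end state $w(\cdot,T)$ of a tempered solution iff it belongs to $\mathcal P_T$. This solution is unique.*

(ii) *Let $K$ be compact and nonconvex, and let $\Omega$ be connected. Then $\mathcal P_T$ contains an entire function which is not the end state of any tempered solution.*

*Proof of* (i). Necessity and uniqueness were proved in Section 3. Let $f$ satisfy (2.2).

*Step 1: extension to a tube.* The function
$$\psi(x)=|x|^2-d(x)^2=\sup_{q\in K}\,(2q\cdot x-|q|^2)$$
is convex, and $|\nabla\psi(x)|=2|x^*|\le C(1+|x|)$. Put
$$\sigma(z,\lambda)=\operatorname{Re}\lambda-\psi(\operatorname{Re}z),\qquad D=\{(z,\lambda)\in\mathbb C^{n+1}:\sigma>0\}.$$
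Then $\sigma$ is concave, $D$ is a convex tube, and $\sigma(z,z^2)=\varrho(z)$. So $z\mapsto(z,z^2)$ identifies $\mathcal E$ with $D\cap\{\lambda=z^2\}$. The function
$$\varphi=-\frac{\sigma}{2T}+2N\log\Big(1+\frac1\sigma\Big)+(N+n+1)\log(1+|z|^2)$$
is plurisubharmonic in $D$, because its first two terms are convex. By (2.2), $|f(z)|^2e^{-\varphi(z,z^2)}$ is integrable over $\mathcal E$.

Apply Theorem 2.1 in the coordinates $(z,\lambda-z^2)$. We obtain $F$ holomorphic in $D$ with $F(z,z^2)=f(z)$ and
$$\int_D|F|^2e^{-\varphi}(1+|\lambda-z^2|^2)^{-2}<\infty.$$
On a ball of radius $c\min(\sigma,1)/(1+|z|)$ about $(z,\lambda)$, the function $\sigma$ changes by at most $\min(\sigma,1)/2$. The mean value inequality on this ball gives, for some integer $N_1$,
$$|F(z,\lambda)|\le C(1+|z|+|\lambda|)^{N_1}(1+1/\sigma)^{N_1}e^{-\sigma/(4T)}.\tag{4.1}$$

*Step 2: the source.* A holomorphic function on a convex tube which is polynomially bounded over compact subsets of the base is a Fourier–Laplace transform [13, Section 7.4]. Thus there is a distribution $g_0(\xi,p)$ on $\mathbb R^n\times\mathbb R$ such that
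$$F(z,\lambda)=\langle g_0,e^{\xi\cdot z-p\lambda}\rangle.$$
This means that, for $v>\psi(x)$, the distribution $e^{\xi\cdot x-pv}g_0$ is tempered and its Fourier transform is $F(x+i\,\cdot\,,v+i\,\cdot\,)$, up to the signs of the variables. Put $N_2=N_1+n+2$. Parseval's formula and (4.1) give
$$|\langle g_0,\phi\rangle|\le C(1+|x|+|v|)^{N_1}(1+1/\sigma)^{N_1}e^{-\sigma/(4T)}\,\|e^{pv-\xi\cdot x}\phi\|_{W^{N_2,1}}\tag{4.2}$$
for $\phi\in C_c^\infty$, $x\in\mathbb R^n$, and $\sigma=v-\psi(x)>0$. Letting $v\to\infty$, we see that $g_0=0$ for $p<1/(4T)$.

For $p>0$, substitute $\xi=2pq$ and define a distribution $g(q,p)$ by $\langle g,\phi\rangle=\langle g_0,e^{p|q|^2}\phi(q,p)\rangle$. We have
$$pv-\xi\cdot x+p|q|^2=p\big(\sigma+|x-q|^2-d(x)^2\big).$$
Hence, for $\phi$ supported in $\{p\ge1/(8T)\}$ and for all $x\in\mathbb R^n$ and $\sigma>0$, (4.2) yields
$$|\langle g,\phi\rangle|\le C\Big(1+|x|+\sigma+\frac1\sigma\Big)^{N_3}\|\phi\|_{C^{N_2}}\sup_{\operatorname{supp}\phi}(1+p+|q|)^{N_3}e^{p(\sigma+|x-q|^2-d(x)^2)}.\tag{4.3}$$

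Let $q_0\notin K$ and $e=(q_0-q_0^*)/|q_0-q_0^*|$. Take $\sigma=1$ and $x=q_0^*+Re$. Since $K$ is convex, $d(x)=R$ for every $R>0$. So
$$|x-q|^2-d(x)^2=|q-q_0^*|^2-2R\,e\cdot(q-q_0^*)\le C-cR$$
for $q$ near $q_0$. Letting $R\to\infty$ in (4.3), we conclude that
$$\operatorname{supp}g\subset K\times[1/(4T),\infty).$$

Now let $q_0\in K$ and $p_0\ge1/(4T)$. Take $x=q_0$ and $\sigma=1/p_0$. The exponential in (4.3) is then bounded on the cell $\{p_0/2\le p\le2p_0,\ |q-q_0|\le Cp_0^{-1/2}\}$. Choose a partition of unity which is dyadic in $p$ and uses cubes of side $p_0^{-1/2}$ in $q$. Each of its elements meeting $\operatorname{supp}g$ is supported in such a cell. The derivatives of these elements, and their number in a ball, grow polynomially. Therefore $g$ is a tempered distribution.

*Step 3: the solution.* Let $\kappa(p)$ be smooth, equal to $0$ for $p\le1/(8T)$ and to $1$ for $p\ge1/(6T)$. For $x\in\Omega$, $t\le T$, and $0<\varepsilon\le\min(d(x),1)/2$, put
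$$w(x,t)=\Big\langle g,\ (1-\theta_\varepsilon(q))\,\kappa(p)\,\Big(\frac\pi p\Big)^{n/2}G\Big(x-q,\frac1{4p}-T+t\Big)\Big\rangle.\tag{4.4}$$
On the support of the cut-off factors, $|x-q|\ge d(x)/2$. The time argument of $G$ is at most $1/(4p)$. Hence each derivative of $G$ occurring here is bounded by $C|x-q|^{-l}e^{-p|x-q|^2/2}$ for some $l$.

So the test function in (4.4) is a Schwartz function of $(q,p)$ depending smoothly on $(x,t)$. For $\varepsilon=\min(d(x),1)/2$, each of its seminorms is bounded by a polynomial in $|x|$ and $1/d(x)$. The value (4.4) does not depend on $\varepsilon$, since the cut-off factors equal $1$ near $\operatorname{supp}g$. It follows that $w$ is smooth, solves the heat equation, and satisfies (3.1).

For $t<0$, the test function vanishes near $\operatorname{supp}g$, so $w=0$. For $t=T$, we get
$$w(x,T)=\langle g,e^{-p|x-q|^2}\rangle=\langle g_0,e^{\xi\cdot x-p|x|^2}\rangle=F(x,|x|^2)=f(x).$$
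To justify the middle equalities, insert a factor $\gamma(\xi/R,p/R)$, where $\gamma\in C_c^\infty$ equals $1$ near the origin, and let $R\to\infty$. On the left, the test functions converge in the Schwartz space. On the right, $F$ is convolved with an approximate identity. ∎

*Proof of* (ii). Choose a convex combination $q_0=\sum c_lq_l$ of points $q_l\in K$ such that $q_0\notin K$. The difference $\sum c_l(z-q_l)^2-(z-q_0)^2$ is constant, and $\operatorname{Re}(z-q_l)^2\ge\varrho(z)$. Hence $f=G(\cdot-q_0,T/2)\in\mathcal P_T$.

Suppose that $f$ is the end state of a tempered solution $w$. By Theorem 2.2, $w(x,t)=G(x-q_0,t-T/2)$ in a half-space far from $K$. Since $\Omega$ is connected and both sides are analytic in $x$, this equality holds in $\Omega$ for $t>T/2$. Thus $w$ is unbounded near $(q_0,T/2)$, which contradicts its smoothness. ∎

## 5. Exact controllability by $L^2$ controls

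The main result is the following.

**Theorem 5.1.** *Let $n\ge2$, $T>0$, and let $K$ be regular. Then $\mathscr R_T=\mathcal A_T$. Each $f\in\mathcal A_T$ is reached by exactly one control $u\in L^2(\Gamma\times(0,T))$, and*
$$C^{-1}\|f\|\le\|u\|_{L^2}\le C\|f\|,\qquad C=C(K,T).$$

Throughout this section, $K$ is regular. We begin with two properties of the space $\mathcal A$.

**Lemma 5.2.** *We have $\mathcal A_T=\mathcal A\cap\mathcal P_T$, and this subspace is closed in $\mathcal A$.*

*Proof.* Let $f\in\mathcal A$. On a ball of radius $\min(1,d-|y|)/4$ about $z\in\mathcal E$, the functions $d$, $\varrho$, and $a$ change by bounded factors. Since $d-|y|\ge\varrho/(2d)$, the mean value inequality gives
$$|f(z)|\le C\|f\|(1+d)^N(1+1/\varrho)^N,\qquad N=N(n).\tag{5.1}$$

Fix $q\in\Gamma$ and $\eta\perp\nu(q)$. For $\operatorname{Re}\lambda>0$, put
$$\zeta=\sqrt{\lambda+|\eta|^2},\qquad z(\lambda)=q+\zeta\nu(q)+i\eta.$$
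Then $d=\operatorname{Re}\zeta$ and $\varrho=\operatorname{Re}\lambda$ at the point $z(\lambda)$. Every point of $\mathcal E$ has this form. By (5.1), $F(\lambda)=\zeta^{-N}f(z(\lambda))$ is bounded by $C\|f\|$ for $\operatorname{Re}\lambda\ge1$. We claim that each of the conditions (2.2) and (2.5) implies
$$\limsup_{\lambda\to+\infty}\lambda^{-1}\log|F(\lambda)|\le-\frac1{4T}.\tag{5.2}$$

This is clear for (2.2), and for (2.5) when $\eta=0$. Assume (2.5) and $\eta\ne0$. For large real $\zeta$, consider $\mu\mapsto f(q+\zeta\nu+\mu\eta/|\eta|)$ in the upper half of the disc $|\mu|\le\zeta/2$. By convexity, $d\ge\zeta$ at the real parts of these points. So this function is $O(\zeta^N)$ in the half-disc, and its modulus is at most $\exp\big((-1/(4T)+o(1))\zeta^2\big)$ on the diameter. The harmonic measure of the diameter at $\mu=i|\eta|$ tends to $1$. The two-constants theorem gives (5.2).

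Let $0<c<1/(4T)$. The function $e^{c\lambda}F(\lambda)$ is of exponential type, and it is bounded on the line $\operatorname{Re}\lambda=1$ and on the ray $[1,\infty)$. By the Phragmén–Lindelöf principle in the two quadrants, it is bounded for $\operatorname{Re}\lambda\ge1$. Hence it is bounded there by its supremum on the line. Letting $c\to1/(4T)$, we obtain
$$|f(z)|\le C\|f\|(1+d)^N(1+1/\varrho)^Ne^{-\varrho/(4T)},\qquad z\in\mathcal E.$$
This estimate implies both (2.2) and (2.5), and it is preserved under limits in $\mathcal A$. ∎

**Lemma 5.3.** *For $f\in\mathcal A$ and $0<\varepsilon\le1/2$, we have $\varepsilon^{-1}\int_\varepsilon^{2\varepsilon}\|f\|_s^2\,ds\le C\|f\|^2$.*

*Proof.* Consider the $j$-th term of the norm, and put $\alpha=k+j-(n-1)/2$. Either $\alpha\ge0$ or $\alpha=-1/2$.

In the part of $\mathcal E_s$ where $d\ge2s$, we have $d-s\asymp d$ and $\varrho_s\asymp d\,(d-|y|-s)$. For $\alpha\ge0$, the weight in $\|f\|_s$ is therefore at most a constant times the weight in $\|f\|$. For $\alpha=-1/2$, the same is true after averaging in $s$, because $\varepsilon^{-1}\int_\varepsilon^{2\varepsilon}(\ell-s)_+^{-1/2}ds\le C\ell^{-1/2}$ for $\ell>0$.

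Let $z\in\mathcal E_s$ and $d<2s$. The ball of radius $s/4$ about $z$ lies in $\mathcal E$, and the weight in $\|f\|$ is comparable to $s^{2j+1-n}$ on it. The weight in $\|f\|_s$, restricted to $\{d<2s\}$, has mass at most $Cs^{2j+1+n}$ on any ball of radius $s/4$. The mean value inequality for $|\nabla^jf|^2$ and Fubini's theorem bound this part by $C\|f\|^2$. ∎

Next, we construct the weights for the energy identity. Let $\chi_+^\alpha(s)=s_+^\alpha/\Gamma(\alpha+1)$, continued analytically to all $\alpha$ as a distribution [13, Section 3.2]. It satisfies $(\chi_+^\alpha)'=\chi_+^{\alpha-1}$ and $s\chi_+^\alpha=(\alpha+1)\chi_+^{\alpha+1}$. For integers $m,j\ge0$ and for $r>0$, put
$$R_m^j(r,y)=r^{-2m}\chi_+^\alpha(r^2-|y|^2),\qquad \alpha=m+j-\frac{n-1}2.$$
Direct differentiation gives
$$(\partial_r^2-\Delta_y)R_0^0=0,\tag{5.3}$$
$$(\partial_r^2+\Delta_y)R_{m+1}^{j+1}=8R_m^j-(12m+4j+12)R_{m+1}^j+(2m+2)(2m+3)R_{m+2}^j,\tag{5.4}$$
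$$\partial_rR_{m+1}^{j+1}=r\big(2R_{m+1}^j-(2m+2)R_{m+2}^j\big),\qquad R_{m+1}^{j+1}=r^2R_{m+2}^j.\tag{5.5}$$
If $m\ge k$, then $\alpha>-1$ and $R_m^j$ is a nonnegative function. In this case,
$$R_{m+1}^j=\frac{r^2-|y|^2}{(\alpha+1)r^2}\,R_m^j\le\frac{R_m^j}{\alpha+1}.\tag{5.6}$$
For a smooth $\phi(y)$,
$$\langle R_m^j(r,\cdot),\phi\rangle=r^{2j+1}\langle\chi_+^\alpha(1-|y|^2),\phi(ry)\rangle\tag{5.7}$$
is smooth up to $r=0$. Since $\langle\chi_+^\alpha(1-|y|^2),1\rangle=\pi^{n/2}/\Gamma(\alpha+1+n/2)$, its derivative at $r=0$ equals $2\pi^{(n-1)/2}\phi(0)$ when $m=j=0$.

Fix a localized solution $w$ and $\varepsilon\in(0,1]$. In integrals over $\Omega_\varepsilon$, we always substitute $r=d(x)-\varepsilon$. For a smooth $b(x)$ with polynomially bounded derivatives, put
$$X_m^j[b]=\int_{\Omega_\varepsilon}a(x)\,b(x)\,\big\langle R_m^j(r,\cdot),\,|\nabla^jw(x+i\,\cdot\,,t)|^2\big\rangle\,dx,\qquad X_m^j=X_m^j[1].$$
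Thus $\sum_{j\le k}X_k^j\asymp\|w(\cdot,t)\|_\varepsilon^2$. The exponential decay noted after Lemma 3.2 justifies all differentiations and integrations by parts below. Finally, put
$$V=\frac{\Delta a}a,\qquad D_1b=r\,\partial_\nu b,\qquad D_2b=r^2\,\frac{\Delta(ab)}a.$$

**Lemma 5.4.** *We have*
$$\frac d{dt}X_0^0=\pi^{(n-1)/2}\int_{\Gamma_\varepsilon}a\,|w|^2\,dS+\frac12X_0^0[V]\tag{5.8}$$
*and*
$$\begin{aligned}8X_m^j[b]={}&4X_{m+1}^{j+1}[b]+X_{m+1}^j\big[(12m+4j+12)b-4D_1b\big]\\&-X_{m+2}^j\big[(2m+2)(2m+3)b-(4m+4)D_1b+D_2b\big].\end{aligned}\tag{5.9}$$

*Proof.* Let $\Phi(x,r)$ be smooth, with $\Phi(x,0)=0$. Let $\Phi_0,\Phi_1,\Phi_2$ be the functions of $x$ obtained from $\Phi,\Phi_r,\Phi_{rr}$ by substituting $r=d(x)-\varepsilon$. Since $|\nabla d|=1$, the chain rule gives
$$(\Delta_x\Phi)\big|_{r=d-\varepsilon}=\Delta\Phi_0-2\partial_\nu\Phi_1-\Phi_1\Delta d+\Phi_2.$$
By (2.3), $a(2\partial_\nu\Phi_1+\Phi_1\Delta d)=2\operatorname{div}(a\Phi_1\nabla d)$. On $\Gamma_\varepsilon$, we have $\Phi_0=0$ and $\partial_\nu\Phi_0=\Phi_1$. For rapidly decreasing $\Phi$, integration by parts therefore yields
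$$\int_{\Omega_\varepsilon}ab\,\Delta_x\Phi\,dx=\int_{\Omega_\varepsilon}\big(ab\,\Phi_2+2a\,\partial_\nu b\,\Phi_1+\Delta(ab)\,\Phi_0\big)dx+\int_{\Gamma_\varepsilon}ab\,\Phi_1\,dS.\tag{5.10}$$

First take $\Phi=\langle R_0^0,|w|^2\rangle$. By (1.5) and (5.3), $2\Phi_t=\Delta_x\Phi-\Phi_{rr}$. Moreover, $\Phi_1=2\pi^{(n-1)/2}|w|^2$ on $\Gamma_\varepsilon$. So (5.10) with $b=1$ gives (5.8).

Now take $\Phi=\langle R_{m+1}^{j+1},|\nabla^jw|^2\rangle$. It is $O(r^3)$ by (5.7), so the boundary term in (5.10) vanishes. By (2.1),
$$4\langle R_{m+1}^{j+1},|\nabla^{j+1}w|^2\rangle=\Delta_x\Phi+\langle\Delta_yR_{m+1}^{j+1},|\nabla^jw|^2\rangle.$$
Multiplying by $ab$, integrating, and applying (5.10), (5.4), and (5.5), we obtain (5.9). ∎

For $n=2$, we have $X_0^0=\pi^{-1/2}\|w(\cdot,t)\|_\varepsilon^2$. For $n\ge4$, the distribution $R_0^0$ is not positive, but $X_0^0$ still controls the norm.

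**Lemma 5.5.** *There are $c,C>0$ depending only on $K$, and $B\ge0$ depending also on $w$ but not on $\varepsilon$ or $t$, such that*
$$c\|w(\cdot,t)\|_\varepsilon^2-B\le X_0^0\le C\|w(\cdot,t)\|_\varepsilon^2,\qquad |X_0^0[V]|\le C\|w(\cdot,t)\|_\varepsilon^2.$$
*For a half-space, one can take $B=0$.*

*Proof.* *Step 1: the coefficients.* For a half-space, $V=D_11=D_21=0$, so only constant coefficients $b$ occur below.

Let $K$ be compact. Put $\tau=1/(1+d)$, and let $\mathcal S$ be the set of functions of $(x^*,\tau)$ that are smooth on $\Gamma\times[0,1]$. We have
$$\nabla=-\nu\tau^2\partial_\tau+\tau\big(\tau I+(1-\tau)S\big)^{-1}\nabla_\Gamma,\qquad a=\tau^{(n-1)/2}\det\big(\tau I+(1-\tau)S\big)^{-1/2}.$$
Since $S>0$, each $\partial/\partial x_l$ maps $\tau^\gamma\mathcal S$ into $\tau^{\gamma+1}\mathcal S$ for every real $\gamma$. Hence $V\in\mathcal S$, and $D_1$ and $D_2$ map $\mathcal S$ into $\omega\mathcal S$, where
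$$\omega=r\tau=1-(1+\varepsilon)\tau\in\mathcal S,\qquad 0\le\omega\le\frac r{1+r}\quad\text{in }\Omega_\varepsilon.$$
The finitely many coefficients used below arise from $1$ and $V$ by applying $D_1$ and $D_2$. They are polynomials in $\varepsilon$, so all constants are uniform in $\varepsilon$.

*Step 2: upper bounds.* Put $L=\sum_{j\le k}X_{k+1}^j[\omega]$ for a compact $K$, and $L=0$ for a half-space. We claim that
$$|X_m^j[b]|\le C\|w(\cdot,t)\|_\varepsilon^2\qquad\text{if }b\in\mathcal S,\ j\le\min(m,k),\tag{5.11}$$
$$|X_m^j[b]|\le CL\qquad\text{if }b\in\omega\mathcal S,\ j\le\min(m-1,k).\tag{5.12}$$
For a half-space, these are read with constant $b$ and with $b=0$, respectively. Estimate (5.11) for $m\ge k$ and estimate (5.12) for $m\ge k+1$ follow from (5.6). For smaller $m$, they follow from (5.9) by downward induction. In particular, (5.11) gives both upper bounds of the lemma.

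*Step 3: the lower bound.* Write $Y\succeq Z$ if $Y\ge Z-CL$. We prove by downward induction on $m\le n$ that
$$X_m^j\succeq\frac{2m+1}4X_{m+1}^j,\qquad X_m^j\succeq0\qquad\text{for }j\le\min(m,k).\tag{5.13}$$
For $m=n$, this follows from (5.6), since $\alpha+1\ge(n+3)/2$.

Assume (5.13) for $m+1$, and let $j\le\min(m,k)$. Apply (5.9) with $b=1$. The term $X_{m+2}^j[D_21]$ is $O(L)$ by (5.12). By the induction hypothesis, $4X_{m+1}^j\succeq(2m+3)X_{m+2}^j$. Therefore
$$X_m^j\succeq\frac12X_{m+1}^{j+1}+\frac{m+j+1}2X_{m+1}^j.\tag{5.14}$$
Both terms on the right are $\succeq0$. This follows from the induction hypothesis, except for the first term when $j=k$, whose weight is nonnegative. Thus (5.13) holds for $m$.

Iterating (5.14), we get $X_0^0\succeq2^{-k}\sum_{j\le k}X_k^j$, that is,
$$X_0^0\ge c\|w(\cdot,t)\|_\varepsilon^2-CL.$$

It remains to estimate $L$ for a compact $K$. By (5.6), its integrand is at most $C\varrho_\varepsilon/(r(1+r))$ times the integrand of $\|w(\cdot,t)\|_\varepsilon^2$. So the set where $\varrho_\varepsilon\le\delta r(1+r)$ contributes at most $C\delta\|w(\cdot,t)\|_\varepsilon^2$. On the rest of $\mathcal E_\varepsilon$, we have $r\ge\delta$ and $\varrho\ge\varrho_\varepsilon\ge\delta r^2$. By Lemma 3.2, the integral over this part is bounded uniformly in $\varepsilon$ and $t$. Choosing $\delta$ small completes the proof. ∎

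**Lemma 5.6.** *For a localized solution and $0<\varepsilon\le1$,*
$$\|w(\cdot,T)\|_\varepsilon^2\le C(I_\varepsilon+B),\qquad I_\varepsilon\le C\big(\|w(\cdot,T)\|_\varepsilon^2+B\big),$$
*where $C=C(K,T)$ and $B$ is as in Lemma 5.5.*

*Proof.* Put $Y(t)=\|w(\cdot,t)\|_\varepsilon^2$, and note that $a\asymp1$ on $\Gamma_\varepsilon$. Integrating (5.8) over $(0,t)$ and using Lemma 5.5, we get
$$cY(t)\le B+CI_\varepsilon+C\int_0^tY.$$
Gronwall's lemma gives the first estimate. Integrating (5.8) over $(t,T)$ and dropping the nonnegative boundary term, we get
$$cY(t)\le B+CY(T)+C\int_t^TY.$$
Hence $\sup Y\le C(Y(T)+B)$. Now integration of (5.8) over $(0,T)$ gives the second estimate. ∎

*Proof of Theorem 5.1.* If $w_u(\cdot,T)=0$, then $w_u=0$ by Theorem 4.1(i), and $u=0$ by Lemma 3.4(i). So the map $u\mapsto w_u(\cdot,T)$ is injective. By Lemma 5.2 and the open mapping theorem, it suffices to show that it maps $L^2$ boundedly onto $\mathcal A\cap\mathcal P_T$.

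*Let $K$ be compact.* Let $u\in L^2$ and $f=w_u(\cdot,T)$. Then $f\in\mathcal P_T$ by Lemma 3.2. By Lemmas 3.4(i) and 5.6, the norms $\|f\|_\varepsilon$ are bounded. Fatou's lemma gives $f\in\mathcal A$. The map $u\mapsto f$ is bounded by the closed graph theorem, because the values $f(x)$ depend continuously both on $u\in L^2$ and on $f\in\mathcal A$.

Conversely, let $f\in\mathcal A\cap\mathcal P_T$. By Theorem 4.1(i), it is the end state of a tempered solution $w$, which is localized. Lemmas 5.6 and 5.3 give
$$\frac1\varepsilon\int_\varepsilon^{2\varepsilon}I_s\,ds\le C(\|f\|^2+B).\tag{5.15}$$
By Lemma 3.4(ii), $w=w_u$ for some $u\in L^2$.

*Let $K=\{x_1\le0\}$*, and write $x=(x_1,x')$. For $u\in C_c^\infty$, the solution $w_u$ is localized. The argument above, now with $B=0$, gives $\|w_u(\cdot,T)\|\le C\|u\|_{L^2}$. By density, this holds for all $u\in L^2$.

Conversely, let $f\in\mathcal A\cap\mathcal P_T$. Put $H(z)=e^{-z^2-2z_1}$ and $f_\delta(z)=H(\delta z)f(z)$ for $\delta>0$. On $\mathcal E$, we have $|H|=e^{-\varrho-|x'|^2-2x_1}$, so each function $\varrho^{l/2}|\nabla^lH|$ is bounded. Since $\varrho(\delta z)=\delta^2\varrho(z)$, the Leibniz rule gives $\|f_\delta\|\le C\|f\|$ uniformly in $\delta$. Moreover, $e^{\xi\cdot z}f_\delta\in\mathcal P_T$ for every real $\xi=(0,\xi')$.

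Let $w$ be the tempered solution with the end state $f_\delta$. The function
$$e^{\xi\cdot x+|\xi|^2(t-T)}\,w\big(x+2(t-T)\xi,\,t\big)$$
solves the heat equation and has the end state $e^{\xi\cdot x}f_\delta$. By the uniqueness statement following Definition 3.1, it coincides with the tempered solution that Theorem 4.1(i) provides for this end state. Taking $\xi=\pm2ne_l$, $l=2,\dots,n$, we see that $w$ is localized.

Thus (5.15) holds with $B=0$. By Lemma 3.4(ii), $f_\delta$ is reached by a control $u_\delta$ with $\|u_\delta\|_{L^2}\le C\|f\|$. As $\delta\to0$, we have $f_\delta\to f$ pointwise. Therefore any weak limit point of $u_\delta$ reaches $f$. The theorem is proved. ∎

## 6. Examples

**Example 6.1.** Let $\Omega=\mathbb R_+\times\mathbb R$, as in [8]. By Theorem 5.1, a state $w^0\in L^2(\Omega)$ can be steered to $w^T$ by an $L^2$ control iff $f=w^T-e^{T\Delta}w^0$ extends holomorphically to $\{|y|<x_1\}$ and satisfies (1.4) with $d=x_1$ and $a=1$. The unique control has the energy
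$$\int_0^T\!\!\int_{\mathbb R}|u(x_2,t)|^2\,dx_2\,dt=\frac1\pi\int_{|y|<x_1}\frac{|f(x+iy)|^2}{\sqrt{x_1^2-|y|^2}}\,dx\,dy.\tag{6.1}$$
Indeed, here $V=0$, so for $u\in C_c^\infty$ identity (5.8) gives $\|f(\cdot+\varepsilon e_1)\|^2=\pi I_\varepsilon$. The state $f(\cdot+\varepsilon e_1)$ is reached by the control $w_u(\varepsilon,\cdot,\cdot)$, which tends to $u$ as $\varepsilon\to0$. Continuity and density give (6.1).

The controls admitted in [8] are the bounded ones with $\sup_t|u(\cdot,t)|\in L^2(\mathbb R)$. They belong to $L^2$, so (1.4) is necessary for them. It becomes sufficient after an arbitrarily small shift. Namely, if $f=\tilde f(\cdot+\delta e_1)$ with $\tilde f=w_{\tilde u}(\cdot,T)\in\mathcal A_T$ and $\delta>0$, then $f$ is reached by $u=w_{\tilde u}(\delta,\cdot,\cdot)$. By interior estimates, $|u(x_2,t)|^2$ is at most a constant times the integral of $|w_{\tilde u}|^2$ over $\{|x-(\delta,x_2)|<\delta/2\}\times(0,T)$. So $u$ is admissible in the sense of [8].

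In the numerical example of [8], $f$ is a nonzero multiple of
$$e^{-|x|^2/(4T)}\,e^{-x_2/\sqrt T}\,\sinh\frac{x_1}{2\sqrt T}.$$
This function violates (2.2) on the ray $x_2=0$, so it is not in $\mathscr R_T$. By weak compactness, the $L^2$ norms of any controls whose end states converge to it tend to infinity.

Now let $\Omega$ be a bounded convex polytope. We use the theorem of Brown [2]: in a bounded Lipschitz domain, problem (1.1)–(1.3) with $u\in L^2$ has a unique solution whose nontangential maximal function is in $L^2$. This solution depends continuously on $u$ and is a caloric double layer potential with an $L^2$ density. We define $\mathscr R_T$ by means of these solutions.

**Corollary 6.2.** *Let $\Omega=H_1\cap\dots\cap H_M\subset\mathbb R^n$ be a bounded convex polytope, where the $H_l$ are the open half-spaces determined by its faces. Let $\mathcal A_T(H_l)$ be the space $\mathcal A_T$ for $K=\mathbb R^n\setminus H_l$. Then*
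$$\mathscr R_T=\mathcal A_T(H_1)\big|_\Omega+\dots+\mathcal A_T(H_M)\big|_\Omega.$$

*Proof.* The double layer potential of a density supported on the $l$-th face equals, up to a factor $\pm1/2$, the solution in $H_l$ with this density as the control. So Brown's theorem and Theorem 5.1 give the inclusion $\subset$.

For the converse, let $w_u$ be a solution in $H_l=\{x_1>0\}$. By density, it suffices to bound the $L^2$ norm of its trace on each face by $C\|u\|_{L^2}$ for $u\in C_c^\infty$. For a face parallel to $\partial H_l$, this follows from Young's inequality.

Any other face lies, in suitable coordinates, in a half-hyperplane $\{(\ell\sin\gamma,\ell\cos\gamma,x''):\ell>0\}$ with $0<\gamma<\pi$. The integral of the Poisson kernel $(x_1/t)G(x,t)$ over $x''$ and $t>0$ equals $x_1/(\pi(x_1^2+x_2^2))$. Young's inequality in $(x'',t)$ gives
$$\|w_u(\ell\sin\gamma,\ell\cos\gamma,\cdot,\cdot)\|_{L^2}\le C_\gamma\int_{\mathbb R}\frac{\|u(s,\cdot,\cdot)\|_{L^2}}{\ell+|s|}\,ds.$$
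Hilbert's inequality completes the proof. ∎

## References

[1] H. Aikawa, N. Hayashi, and S. Saitoh, *The Bergman space on a sector and the heat equation*, Complex Variables Theory Appl. **15** (1990), 27–36.

[2] R.M. Brown, *The method of layer potentials for the heat equation in Lipschitz cylinders*, Amer. J. Math. **111** (1989), 339–379.

[3] J. Dardé and S. Ervedoza, *On the reachable set for the one-dimensional heat equation*, SIAM J. Control Optim. **56** (2018), 1692–1715.

[4] L. Ehrenpreis, *Fourier Analysis in Several Complex Variables*, Wiley, New York, 1970.

[5] S. Ervedoza and A. Tendani-Soler, *On the reachable space for parabolic equations*, arXiv:2507.15407.

[6] L. Escauriaza, G. Seregin, and V. Šverák, *Backward uniqueness for the heat operator in a half-space*, St. Petersburg Math. J. **15** (2004), 139–148.

[7] L. Fardigola and K. Khalina, *Controllability problems for the heat equation in a half-plane controlled by the Dirichlet boundary condition with a point-wise control*, J. Math. Phys. Anal. Geom. **18** (2022), 75–104.

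[8] L. Fardigola and K. Khalina, *Approximate controllability problems for the heat equation in a half-plane controlled by the Dirichlet boundary condition with a bounded control*, arXiv:2506.10466.

[9] H.O. Fattorini and D.L. Russell, *Exact controllability theorems for linear parabolic equations in one space dimension*, Arch. Rational Mech. Anal. **43** (1971), 272–292.

[10] B.C. Hall, *The Segal–Bargmann "coherent state" transform for compact Lie groups*, J. Funct. Anal. **122** (1994), 103–151.

[11] A. Hartmann, K. Kellay, and M. Tucsnak, *From the reachable space of the heat equation to Hilbert spaces of holomorphic functions*, J. Eur. Math. Soc. **22** (2020), 3417–3440.

[12] A. Hartmann and M.-A. Orsoni, *Separation of singularities for the Bergman space and application to control theory*, J. Math. Pures Appl. **150** (2021), 181–201.

[13] L. Hörmander, *The Analysis of Linear Partial Differential Operators*, I, Springer, Berlin, 1990.

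[14] K. Kellay, T. Normand, and M. Tucsnak, *Sharp reachability results for the heat equation in one space dimension*, Anal. PDE **15** (2022), 891–920.

[15] J.-L. Lions and E. Magenes, *Non-Homogeneous Boundary Value Problems and Applications*, II, Springer, Berlin, 1972.

[16] P. Martin, L. Rosier, and P. Rouchon, *On the reachable states for the boundary control of the heat equation*, Appl. Math. Res. Express (2016), 181–216.

[17] S. Micu and E. Zuazua, *On the lack of null controllability of the heat equation on the half-space*, Port. Math. (N.S.) **58** (2001), 1–24.

[18] T. Ohsawa and K. Takegoshi, *On the extension of $L^2$ holomorphic functions*, Math. Z. **195** (1987), 197–204.

[19] M.-A. Orsoni, *Reachable states and holomorphic function spaces for the 1-D heat equation*, J. Funct. Anal. **280** (2021), Paper No. 108852.

[20] A. Strohmaier and A. Waters, *Analytic properties of heat equation solutions and reachable sets*, Math. Z. **302** (2022), 259–274.
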